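# EXACT RATES FOR MINIMUM MATCHING DISTANCE ESTIMATES IN DATA-GENERATING EXPERIMENTS

Claude

*Autonomous unpublished manuscript*

**Summary**

The Minimum Matching Distance Estimate (MMDE) is the parameter, among $N$ candidates, whose simulated sample is nearest to the $n$ observations in Kolmogorov distance. Yatracos (2021) bounds its stochastic error by a multiple of $\sqrt{\ln N/n}$. Sharper bounds are obtained here for the same estimate, with any parameter space and i.i.d. observations in $R^d$. For an $m$-dimensional parameter and a grid of mesh $n^{-1/2}$, the rate is $n^{-1/2}$. For finer grids, with $M_n\to\infty$ candidates in a neighborhood of radius $n^{-1/2}$ and $\ln N\le n^{1/(20d)}$, the worst-case rate for continuous c.d.fs is exactly $\sqrt{\ln\ln M_n/n}$. For real observations the best constant is $\sqrt{3m/4}$. Continuity cannot be dropped. The main tool is a comparison inequality for Gaussian balls with random center and random radius.

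*Some key words:* Data-Generating Experiment; Iterated logarithm; Kolmogorov distance; Matching estimates; Prékopa–Leindler inequality; Randomly centered small balls.

## 1 Introduction

In a Data-Generating Experiment (DGE) the c.d.f. $F_\theta$ cannot be evaluated, but samples can be produced at any parameter value. Yatracos (2021) estimates $\theta$ by simulating at the centers of $N$ balls of radius $a_n$ that cover $\Theta$, and keeping the center whose sample best matches the data. His main result, Proposition 7.1, bounds $d_K(F_{\hat\theta_{MMDE}},F_\theta)$ in probability by the discretization error plus $6\sqrt{\ln N/n}$. For Euclidean $\Theta$ this is at best of order $\sqrt{\ln n/n}$, and it deteriorates as the grid is refined. The true effect of $N$ is determined here.

a) Only the candidates near $\theta$ need to be counted. This removes the logarithm when $a_n=n^{-1/2}$ (Proposition 3.1).

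b) For finer grids, what matters is the *ratio* of the numbers of distant and nearby candidates. Then $\ln N$ is replaced by an iterated logarithm (Proposition 3.2, the main result, and Corollary 3.1).

c) The iterated logarithm is attained, and for $d=1$ so is its constant (Proposition 3.3).

Root-$n$ rates are known for other estimates. These evaluate $F_\theta$ (Wolfowitz, 1957), or reuse one random input for all parameters (Pakes and Pollard, 1989), or average the criterion over simulations (Bernton *et al.*, 2019). MMDE instead minimizes over $N$ independent simulation errors.

MMDE is also a nearest neighbor form of Approximate Bayesian Computation (ABC). Biau *et al.* (2015) and Frazier *et al.* (2018) allow very close matches, but for summaries of fixed dimension. The rates in Legramanti *et al.* (2022), which cover the Kolmogorov distance, and in Nguyen (2026) are for tolerances at least as large as the sampling error. In b) the whole empirical c.d.f. is matched and the winning distance is $o(n^{-1/2})$, so these results do not apply.

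Result a) is an elementary use of Le Cam's (1973) idea of local entropy. The form of b) recalls the prior mass ratios of Ghosal *et al.* (2000). Its proof uses randomly centered Gaussian balls, studied by Dereich (2003) and Dereich and Lifshits (2005). The moment bound in Lemma 4.3 a), and the use of concentration and superadditivity, follow their work. The additional tools are a comparison with shifted balls, proved in the manner of Maurey's (1991) property $(\tau)$, and a logarithmic remainder in the small ball asymptotics.

The method is described in Section 2, the rates are in Section 3 and the proofs are in the Appendix.

## 2 The Minimum Matching Distance Method

The data are $n$ i.i.d. vectors in $R^d$ with c.d.f. $F=F_0=F_\theta$ and empirical c.d.f. $\hat F_0$. The candidates $\theta_1^*,\ldots,\theta_N^*$ form a non-random list, in which repetitions are allowed. For each $i$, an i.i.d. sample of size $n$ is drawn from $F_i=F_{\theta_i^*}$, with empirical c.d.f. $\hat F_i$. All samples are independent. The supremum norm is $\|\cdot\|$, and $d_K(F,H)=\|F-H\|$.

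**Definition 2.1** (Yatracos, 2021) *$\hat\theta_{MMDE}$ is any $\theta_i^*$ for which $d_K(\hat F_i,\hat F_0)$ is smallest.*

The results hold however ties are broken. Put
$$h_i=\sqrt n(F_i-F),\quad r_i=\|h_i\|,\quad \alpha_i=\sqrt n(\hat F_i-F_i),\quad \hat r=\sqrt n\,d_K(F_{\hat\theta_{MMDE}},F).$$
Thus MMDE minimizes $\|h_i+\alpha_i-\alpha_0\|$ over $1\le i\le N$.

## 3 Rates of Convergence for MMDE

### 3.1 Assumptions and Results

Each result states which of the following it uses.

$(\mathcal B1)$ *Dimension $m$ and mesh $b_n\le1$.* There are $c_1,c_2>0$ such that, for all $\theta$ and $b_n\le u\le1$,
$$(c_1u/b_n)^m\le \mathrm{Card}\{i\ge1:d_K(F_i,F_\theta)\le u\}\le(c_2u/b_n)^m.$$

$(\mathcal B2)$ *Continuity.* The c.d.f. of the data is continuous.

$(\mathcal B3)$ *Number of samples.* $\ln N\le n^{1/(20d)}$.

The Euclidean setting of Yatracos (2021, Example 7.1) is a cube $\Theta\subset R^m$, with $d_\Theta$ the sup-norm distance and
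$$C_1d_\Theta(\theta,\theta')\le d_K(F_\theta,F_{\theta'})\le C_2d_\Theta(\theta,\theta'). \tag{1}$$
There $(\mathcal B1)$ holds automatically (Example 3.1), and the rates compare as follows. The last two rows use $(\mathcal B2)$.

| Mesh $a_n$ | Yatracos (2021) | Worst-case rate |
|---|---|---|
| $n^{-1/2}$ | $\sqrt{\ln n/n}$ | $1/\sqrt n$ |
| $n^{-k}$, $k>1/2$ | $\sqrt{\ln n/n}$ | $\sqrt{\ln\ln n/n}$ |
| $\exp(-n^k)$, $0<k<1/(20d)$ | $\sqrt{n^k/n}$ | $\sqrt{\ln n/n}$ |

Throughout, $\nu_1=0$ and $\nu_d=1/2$ for $d\ge2$. The constant $C$ may change from line to line.

### 3.2 Upper bounds on the rates of convergence

**Proposition 3.1** *In any DGE, for $r\ge4\min_{i\ge1}r_i$,*
$$P[\hat r>r]\le C(d)\Big[e^{-r^2/144}+\sum_{i:r_i>r}e^{-r_i^2/4}\Big]. \tag{2}$$

Bounding the sum by $Ne^{-r^2/4}$ recovers the order in Yatracos' Proposition 7.1. The next result divides such a sum by the number of good candidates.

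**Proposition 3.2** *For $0<\varepsilon\le1/4$ there is $C=C(d,\varepsilon)$ with the following property. Assume $(\mathcal B2)$ and $(\mathcal B3)$. Suppose that, for an integer $K\ge C$, at least $K$ candidates satisfy $r_i\le(\ln K)^{-3/2-\varepsilon}$. Then, for all $r\ge C$,*
$$P[\hat r>r]\le\varepsilon+\frac{(\ln K)^{\nu_d+\varepsilon}}{K}\sum_{i:r_i>r}e^{-(2-\varepsilon)r_i^2}. \tag{3}$$

No assumption is made on $\Theta$ or on the sampler, and the $F_i$ need not be continuous.

**Corollary 3.1** *Assume $(\mathcal B1)$. The following hold uniformly in $\theta$.*

*a) If $b_n\ge c_0\sqrt{m/n}$ with $c_0>0$, then for $z\ge z_0(c_0,c_2)$,*
$$P[d_K(F_{\hat\theta_{MMDE}},F_\theta)>zb_n]\le C(d)\,e^{-z^2nb_n^2/144}.$$
*Here $m\ge1$ may depend on $n$.*

*b) Let $m$ be fixed and $M_n=(b_n\sqrt n)^{-m}\to\infty$. Under $(\mathcal B2)$ and $(\mathcal B3)$, for every $c>3m/4+\nu_d/2$,*
$$P\Big[d_K(F_{\hat\theta_{MMDE}},F_\theta)>\sqrt{\frac{c\ln\ln M_n}{n}}\Big]\to0. \tag{4}$$

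**Example 3.1** Let $\Theta$ be a cube satisfying (1). Take as candidates the centers of a smallest cover by balls of radius $a_n\to0$, each repeated a fixed number of times. Consider the centers within distance $v\ge2a_n$ of $\theta$.

Their balls lie in the ball of radius $v+a_n$ about $\theta$, which can be covered by $(v/a_n+2)^m$ balls. By minimality there are at most $(2v/a_n)^m$ such centers. Their balls also cover the part of $\Theta$ within $v/2$ of $\theta$. By volume there are at least $(v/(4a_n))^m$ of them, when $v$ does not exceed the side of $\Theta$.

Hence $(\mathcal B1)$ holds with $b_n=2C_2a_n$. The upper bounds in the table follow, and by (1) they hold also for $d_\Theta(\hat\theta_{MMDE},\theta)$.

For unknown dimension, Yatracos uses a working dimension $m_n\uparrow\infty$ and obtains $\sqrt{m_n\ln n/n}$. When $C_1,C_2$ do not depend on the dimension, the choice $a_n=\sqrt{m_n/n}$ in Corollary 3.1 a) gives $\sqrt{m_n/n}$.

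### 3.3 Lower bounds on the rates of convergence

The rate $n^{-1/2}$ cannot be improved in regular parametric models. For finer grids, (4) has the following converse.

**Proposition 3.3** *Let $\Theta=[-1,1]^m$ and $d\ge1$, with candidates as in Example 3.1. Assume $M_n=(a_n\sqrt n)^{-m}\to\infty$ and $(\mathcal B3)$. For every $0<c<3m/4$ there is a fixed family of continuous c.d.fs satisfying (1) such that, at $\theta=0$,*
$$\limsup_{n\to\infty}P\Big[d_K(F_{\hat\theta_{MMDE}},F_\theta)>\sqrt{\frac{c\ln\ln M_n}{n}}\Big]=1.$$
*For $d=1$ the family has densities on $[0,1]$ with values in $[1/2,3/2]$. If the family may vary with $n$, with $C_1,C_2$ fixed, the upper limit can be replaced by a limit.*

**Remark 3.1** The order in (4) is therefore exact for every $d$. The critical value of $c$ is $3m/4$ when $d=1$. For $d\ge2$ it is only shown to lie in $[3m/4,(3m+1)/4]$. The exponent in $(\mathcal B3)$ has not been optimized.

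**Example 3.2** *Assumption $(\mathcal B2)$ is needed.* Let $\Theta=[-1/4,1/4]$, $a_n=n^{-5/4}$, $\omega^2=(\ln n)/10$ and $u=\sqrt n|\theta|$. Put mass $1/2+\theta$ at $0$, mass $n^{-1/2}\max\{0,\min(u,1,\omega-u)\}$ at $2$, and the remaining mass at $1$. Then (1) holds with $C_1=C_2=1$.

Let the true parameter be $0$. A simulated sample matches exactly when it has no 2's and as many 0's as the data. With probability tending to 1, the data contain $n/2+O(\sqrt{n\omega})$ zeros. Condition on such data.

By the local de Moivre–Laplace theorem, a candidate with $\omega\le u\le\omega+1$ matches exactly with probability $n^{-7/10+o(1)}$. The number of these candidates has order $n^{3/4}$, so one of them matches with probability tending to 1. A candidate with $u\le\omega-1$ matches exactly with probability at most $Cn^{-1/2}e^{-\sqrt n\min(u,1)}$, and these bounds sum to $O(n^{-1/4})$. Hence $P[\hat r>\omega-1]\to1$, and the error has order $\sqrt{\ln n/n}$.

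## 4 Appendix

The published results that are used are collected first.

**Proposition 4.1**

*a) (Kiefer, 1961) The empirical process $\alpha$ of any c.d.f. in $R^d$ satisfies $P[\|\alpha\|>r]\le C(d)e^{-r^2}$.*

*b) (Komlós, Major and Tusnády, 1975) The uniform empirical process $\alpha_U$ and a Brownian bridge $B$ can be constructed so that $P[\|\alpha_U-B\|>C\ell/\sqrt n]\le Ce^{-\ell}$ for $\ell\ge\ln n$.*

*c) (See Csörgő and Révész, 1981, Chapter 1) For $0<\delta\le1$ and $z>0$,*
$$P\Big[\sup_{|u-v|\le\delta}|B(u)-B(v)|>z\sqrt\delta\Big]\le C\delta^{-1}e^{-z^2/C}.$$

*d) (Vapnik–Chervonenkis; see Boucheron et al., 2005, Section 5) For a class of sets with shatter coefficients $S(\cdot)$, with probability at least $1-8S(2n)e^{-nv^2/4}$, every set $D$ in the class satisfies $|P_n(D)-P(D)|\le v\sqrt{P(D)}+v^2$.*

*e) (Šidák, 1967) Centered, jointly Gaussian variables satisfy $P[|W_j|\le t_j\text{ for all }j]\ge\prod_jP[|W_j|\le t_j]$.*

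*f) (Prékopa–Leindler; see Ledoux, 2001) If nonnegative Borel functions on $R^k$ satisfy $f_1(x)f_2(x')\le f_3(\frac{x+x'}2)^2$ for all $x,x'$, then $\int f_1\int f_2\le(\int f_3)^2$. In particular, the standard Gaussian measure $\gamma$ is log-concave.*

*g) (See Ledoux, 2001) Under $\gamma$, $\mathrm{Var}f\le E|\nabla f|^2$. A 1-Lipschitz function deviates by at least $u$ in a given direction, from its mean or from its median, with probability at most $e^{-u^2/2}$.*

**The approximating process.** Let $F$ be continuous and let $J\ge2$ be a power of 2. Cut each axis into $J$ right-closed intervals of marginal probability $1/J$. Their products are the *cells*. Let $\pi y$ be the upper corner of the cell containing $y$; its coordinates may be infinite. With $W$ the $F$-Brownian bridge indexed by sets, put
$$Z(y)=W((-\infty,\pi y]).$$
Then $\mathrm{Var}Z(y)\le1/4$. Also $Z=A\xi$, where $\xi$ is standard normal in some $R^k$ and $A$ is a linear map into the bounded functions.

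**Lemma 4.1** *Assume $(\mathcal B2)$ and $(\mathcal B3)$, and let $\ell=2\ln(nN)$. Take $\ell^5\le J<2\ell^5$; when $d=1$, any $J\ge\ell^5$ is allowed. For large $n$, the samples with $r_i\le2\sqrt\ell$, including $i=0$, can be constructed together with copies $Z_i$ of $Z$, independently over $i$, so that*
$$P\big[\max_i\|\alpha_i-Z_i\|>C\ell^{-2}\big]\le C/N,\qquad C=C(d).$$

**Proof of Lemma 4.1:** Order the cells lexicographically. Let $\tilde F_i$ and $\tilde F$ be the c.d.fs of the cell's index under $F_i$ and $F$. An initial segment of cells is a union of at most $d$ disjoint boxes, so $\|\tilde F_i-\tilde F\|\le C\sqrt{\ell/n}$.

Generate the indices by applying the quantile function of $\tilde F_i$ to the uniform sample in Proposition 4.1 b). Then place each observation in its cell according to the conditional law. The increments of $B\circ\tilde F$ have the joint law of the values of $W$ on the cells, and they define $Z_i$.

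The orthant $(-\infty,\pi y]$ consists of at most $J^{d-1}$ runs of consecutive cells. By Proposition 4.1 b) and c), outside an event of probability $Ce^{-\ell}$,
$$\sup_y|\alpha_i(\pi y)-Z_i(y)|\le CJ^{d-1}\ell^{3/4}n^{-1/4}.$$
The sets $(-\infty,\pi y]\setminus(-\infty,y]$ have $F_i$-probability at most $d/J+4\sqrt{\ell/n}$, and $S(2n)\le(2n+1)^{2d}$. By Proposition 4.1 d), outside another such event,
$$\sup_y|\alpha_i(\pi y)-\alpha_i(y)|\le C\big(\sqrt{\ell/J}+\ell^{3/4}n^{-1/4}\big).$$
By $(\mathcal B3)$, $n^{-1/4}\le C\ell^{-5d}$, so both bounds are at most $C\ell^{-2}$. Sum the exceptional probabilities over $i$. □

For $t>0$, a bounded function $z$ and $x\in R^k$, define
$$p_t(z)=P[\|Z-z\|\le t],\qquad \phi_t(x)=-\ln p_t(Ax).$$
When the argument is omitted, $\phi_t$ means $\phi_t(\xi)$. The next lemma holds for any nonzero linear map $A$.

**Lemma 4.2** *a) $-\ln p_t(z)$ is even in $z$ and jointly convex in $(z,t)$. The function $\phi_t(\cdot)$ is finite and smooth, with Hessian at most the identity, and $|\nabla\phi_t|^2\le2\phi_t$. Hence $\sqrt{2\phi_t(\cdot)}$ is 1-Lipschitz.*

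*b) Let $G=-G$ be a Borel set, and let $\tau>0$ and $\Lambda$ be even Borel functions on $G$. Suppose that for all $x,x'\in G$, with $\bar\tau=(\tau(x)+\tau(x'))/2$,*
$$\phi_{\bar\tau}(x)+\phi_{\bar\tau}(x')\ge\Lambda(x)+\Lambda(x'). \tag{5}$$
*Then $E[1_G(\xi)e^{\Lambda(\xi)}p_{\tau(\xi)}(Z-h)]\le1$ for every bounded function $h$. In particular,*
$$E[p_t(Z-h)/p_t(Z)]\le1. \tag{6}$$

*c) Suppose $\mathrm{Var}Z(y)\le1/4$ for all $y$. If $R>0$ and $\|h\|\ge R+2$, there is a bounded function $h'$ such that*
$$p_t(z-h)\le e^{-2(\|h\|-R-2)^2}p_t(z-h')\qquad\text{for all }\|z\|\le R,\ t\le1.$$

**Proof of Lemma 4.2:** a) The set $\{(x,z,t):\|Ax-z\|\le t\}$ is convex, and $\gamma$ is symmetric and log-concave. This gives the first statement. Also,
$$\frac{|x|^2}2-\phi_t(x)=\ln\int_{\|Av\|\le t}e^{-\langle x,v\rangle}\gamma(dv)$$
is finite, smooth and convex. The Hessian bound follows, and it implies
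$$0\le\phi_t(x-\nabla\phi_t(x))\le\phi_t(x)-|\nabla\phi_t(x)|^2/2.$$

b) Let $x,x'\in G$ and $\bar x=(x+x')/2$. Joint convexity, the Hessian bound and (5) give, in turn,
$$\begin{aligned}-\ln p_{\tau(x)}(Ax-h)-\ln p_{\tau(x')}(Ax'+h)&\ge2\phi_{\bar\tau}(\bar x)\\&\ge\phi_{\bar\tau}(x)+\phi_{\bar\tau}(x')-|x-x'|^2/4\\&\ge\Lambda(x)+\Lambda(x')-|x-x'|^2/4.\end{aligned}$$
Thus $f(x)=1_G(x)e^{\Lambda(x)-|x|^2/2}p_{\tau(x)}(Ax-h)$ satisfies $f(x)f(-x')\le e^{-|\bar x|^2}$. By Proposition 4.1 f), $\int f\le(2\pi)^{k/2}$, which is the claim. For (6), take $G=R^k$, $\tau=t$ and $\Lambda=\phi_t$.

c) Put $w=\|h\|-R-2$. Changing the signs of $h$ and $z$ if necessary, choose $y$ with $h(y)\ge\|h\|-1$. Write $Z(y)=\langle a,\xi\rangle$, where $|a|^2\le1/4$. On $D=\{x:\|Ax-z+h\|\le t\}$ we have $\langle a,x\rangle\le-w$. Therefore
$$\gamma(D+4wa)=\int_De^{-4w\langle a,x\rangle-8w^2|a|^2}\gamma(dx)\ge e^{2w^2}\gamma(D).$$
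This is the claim with $h'=h-4wAa$. □

For independent Brownian bridges $B,B'$ on $[0,T]$, let
$$\beta(T)=-E\ln P[\|B'-B\|\le1\mid B].$$
When $d=1$, the values of $Z$ are those of a standard bridge at the points $j/J$. By scaling and monotone convergence, $E\phi_t\uparrow\beta(t^{-2})$ as $J\uparrow\infty$. In particular, $\beta$ is nondecreasing.

**Lemma 4.3** *a) For $q>2$ and $t\le1$, $E\phi_t\le C(d,q)t^{-q}$.*

*b) There is $\kappa\in(0,\infty)$ such that $0\le\kappa T-\beta(T)\le C\ln T$ for $T\ge5$.*

**Proof of Lemma 4.3:** a) For $\mathbf j\in\{0,\ldots,\log_2J\}^d$, partition $R^d$ into boxes by cutting the $l$-th axis into $2^{j_l}$ equiprobable intervals, using the cut points above. With $|\mathbf j|=\max_lj_l$, each box $D$ of this partition has $\mathrm{Var}W(D)\le P(D)\le2^{-|\mathbf j|}$.

By binary expansion, $(-\infty,\pi y]$ is a disjoint union of boxes, at most one from each partition. Let $t_{\mathbf j}=c(d)\,t\,(1+|\mathbf j|)^{-d-1}$, with $c(d)$ so small that $\sum t_{\mathbf j}\le t$. A standard normal variable satisfies $-\ln P[|\xi_1|\le u]\le Cu^{-q}$ for all $u>0$. By Šidák's inequality,
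$$\phi_t(0)\le C\sum_{\mathbf j}t_{\mathbf j}^{-q}\sum_DP(D)^{q/2}\le C\sum_{\mathbf j}t_{\mathbf j}^{-q}\,2^{-|\mathbf j|(q/2-1)}\le Ct^{-q}.$$
Let $f=\sqrt{2\phi_t}$ and $v=\sqrt{2\phi_{t/2}(0)}$. If $\|Z\|\le t/2$, then $f\le v$. Hence $P[f\le v]\ge e^{-v^2/2}$, and concentration gives $Ef\le2v$. Since $\mathrm{Var}f\le1$, we get $E\phi_t\le2v^2+1/2$.

b) By a), $\beta$ is finite, and it is clearly positive. A bridge on $[0,T+S]$ can be written $B=V+\zeta e$. Here $V$ is the concatenation of independent bridges of lengths $T$ and $S$, and $e$ is the tent function of height 1 at $T$. The variable $\zeta$ is independent of $V$ and is $N(0,TS/(T+S))$. Write $B'=V'+\zeta'e$ in the same way.

Inequality (6) extends to $V$ by Fatou's lemma along increasing finite sets with dense union. Apply it with $h=(\zeta'-\zeta)e$, conditionally on $\zeta,\zeta'$, to obtain
$$E\,\frac{P[\|B'-B\|\le1\mid B]}{P[\|V'-V\|\le1\mid V]}\le1.$$
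Jensen's inequality gives $\beta(T+S)\ge\beta(T)+\beta(S)$. Therefore $\beta(T)/T$ converges, as $T\to\infty$, to $\kappa=\sup_T\beta(T)/T>0$.

Now let $S=T\ge5$. The inequalities $\|V'-V\|\le1$ and $|\zeta'-\zeta|\le1/T$ imply $\|B'-B\|\le1+1/T$. From the normal density, $-E\ln P[|\zeta'-\zeta|\le1/T\mid\zeta]\le C\ln T$. By monotonicity and scaling,
$$\beta(2T-4)\le\beta\big(2T(1+1/T)^{-2}\big)\le2\beta(T)+C\ln T.$$
Iterating along $T_j=4+2^j(T-4)$ gives
$$2^{-j}\beta(T_j)\le\beta(T)+C\sum_{l\ge0}2^{-l}\ln T_l\le\beta(T)+C\ln T.$$
Letting $j\to\infty$ yields $\kappa(T-4)\le\beta(T)+C\ln T$. Thus $\kappa<\infty$, and b) follows. □

For each $x$, the convex function $t\mapsto\phi_t(x)$ decreases from $\infty$ to $0$. Given $L>0$, let $s=s(x)$ solve $\phi_s(x)=L$, and let $-\lambda(x)$ be the right derivative in $t$ at $s$. Both $s$ and $\lambda$ are even, and
$$\phi_t(x)\ge L-\lambda(x)(t-s(x)),\qquad t>0. \tag{7}$$

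**Lemma 4.4** *Fix $0<\varepsilon\le1/4$. The following hold with probability tending to 1 as $L\to\infty$, uniformly in $F$ and $J\ge2L$.*

*a) $s\le L^{-1/2+\varepsilon}$ and $L^{3/2-\varepsilon}\le\lambda\le L^{3/2+\varepsilon}$.*

*b) $(s,\lambda)$ lies in a non-random rectangle of area at most $L^{\nu_d+2\varepsilon}$. For $d=1$, this part requires $J\ge J_0(L)$.*

**Proof of Lemma 4.4:** a) Put $t_-=L^{-1/2}/6$ and $t_+=L^{-1/2+\varepsilon/2}$. Let $I\in[L,2L)$ be a power of 2. Through the first marginal, $Z$ contains a standard bridge at the points $j/I$, $0<j<I$. The joint density of these values is at most $I^{I/2}(2\pi)^{-(I-1)/2}$. Hence, for large $L$,
$$p_{t_-}(0)\le\sqrt I\,\big(t_-\sqrt{2I/\pi}\big)^{I-1}\le\sqrt{2L}\;5^{1-L}<e^{-L}.$$
An even convex function is smallest at 0, so $s(x)>t_-$ for all $x$.

Apply Markov's inequality and Lemma 4.3 a) with $q=2+\varepsilon/2$. With probability tending to 1,
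$$\phi_{t_-/2}\le L^{1+\varepsilon/2},\qquad\phi_{t_+}\le L/2.$$
Then $s<t_+$. Comparison with the chord over $[t_-/2,t_-]$ gives $\lambda\le12L^{3/2+\varepsilon/2}$. Comparison with the chord over $[t,t_+]$ gives
$$-\partial_t^+\phi_t\ge L/(4t_+)\quad\text{whenever }\phi_t\ge3L/4. \tag{8}$$
This proves a).

b) *Case $d\ge2$.* Let $t^*$ be a median of $s$. Then $\sqrt{2L}$ is a median of the 1-Lipschitz function $\sqrt{2\phi_{t^*}}$. So $|\phi_{t^*}-L|\le\sqrt L\ln L$ with probability tending to 1. By (8), $|s-t^*|\le L^{-1+\varepsilon}/2$. Combine this with the bound on $\lambda$ in a).

*Case $d=1$.* Let $\delta=(\ln L)/L$, $\lambda_0=2L^{3/2}/\sqrt\kappa$ and $t_j=\sqrt{\kappa/L}+j\delta$ for $|j|\le2$. By Lemma 4.3 b), for $J\ge J_0(L)$,
$$E\phi_{t_j}=\kappa t_j^{-2}+O(\ln L)=L-j\delta\lambda_0+O(\ln^2L).$$
By Poincaré's inequality, $\mathrm{Var}\,\phi_{t_j}\le2E\phi_{t_j}=O(L)$. Since $\delta\lambda_0$ has order $\sqrt L\ln L$, it follows that $P[t_{-1}<s<t_1]\to1$.

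The second differences $S_j=\phi_{t_{j-1}}-2\phi_{t_j}+\phi_{t_{j+1}}$, $|j|\le1$, are nonnegative and have mean $O(\ln^2L)$. Let $U=\phi_{t_{-1}}-\phi_{t_1}$. By Lemma 4.2 a), for every $v$,
$$2\phi_{t_0}(x)\le\phi_{t_1}(x+v)+\phi_{t_{-1}}(x-v)\le\phi_{t_1}(x)+\phi_{t_{-1}}(x)-\langle\nabla U(x),v\rangle+|v|^2.$$
Taking $v=\nabla U(x)/2$ gives $|\nabla U|^2\le4S_0$, so $\mathrm{Var}\,U=O(\ln^2L)$.

Consequently, with probability tending to 1, all $S_j\le\ln^3L$ and $|U-2\delta\lambda_0|\le\ln^3L$. Each of the four decrements $\phi_{t_j}-\phi_{t_{j+1}}$ then equals $\delta\lambda_0+O(\ln^3L)$. By convexity, $\delta\lambda$ lies between the last decrement and the first. The rectangle thus has sides $2\delta$ and $O(\delta^{-1}\ln^3L)$. □

**Proof of Proposition 3.1:** Choose $j\ge1$ with $r_j\le r/4$. Outside an event of probability $Ce^{-r^2/144}$, both $\|\alpha_0\|$ and $\|\alpha_j\|$ are at most $r/12$. Every minimizer $i$ then has $\|h_i+\alpha_i-\alpha_0\|\le5r/12$. If $r_i>r$, this forces $\|\alpha_i\|\ge r_i-r/2>r_i/2$. Sum Kiefer's bound over these $i$. □

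**Proof of Proposition 3.2:** All $o(1)$ terms refer to $K\to\infty$ and depend only on $d$ and $\varepsilon$. Since $K\le N$, $(\mathcal B3)$ then forces $n\to\infty$. Put
$$\rho=(\ln K)^{-3/2-\varepsilon},\qquad L=\ln K-\ln\ln\ln K.$$

*Gaussian approximation.* By Proposition 3.1, $P[\hat r>2\sqrt\ell]=o(1)$. Apply Lemma 4.1 to the indices with $r_i\le2\sqrt\ell$, taking also $J\ge J_0(L)$ if $d=1$. Since $\ell^{-2}=o(\rho)$, with probability $1-o(1)$ each of their distances $\|h_i+\alpha_i-\alpha_0\|$ is within $\rho/2$ of
$$D_i=\|h_i+Z_i-Z_0\|.$$
Write $Z_0=A\xi$. By Lemma 4.1 and Kiefer's bound, there is $R=R(d,\varepsilon)$ with $P[\|Z_0\|>R]\le\varepsilon/2$ for large $K$.

Let $G$ be the symmetric set on which both parts of Lemma 4.4 hold with $\varepsilon/4$ in place of $\varepsilon$. Then $\gamma(G)=1-o(1)$. On $G$ we have $\lambda\rho\le1$ and $\tau:=s+2\rho\le1$.

*Nearby candidates.* Given $Z_0$, the events $\|Z_i-Z_0\|\le s$ are independent, each with probability $e^{-L}$. As $Ke^{-L}=\ln\ln K\to\infty$, with probability $1-o(1)$ one of the $K$ nearby candidates has $D_i\le s+\rho$. On the events above, the selected index therefore has $D_i\le\tau$.

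*Distant candidates.* Cut the rectangle of Lemma 4.4 b) into $Q=\lceil L^{\nu_d+\varepsilon/2}\rceil$ rectangles of area at most 1. This partitions $G$ into $Q$ symmetric sets. If $x,x'$ lie in the same set, with values $(s,\lambda)$ and $(s',\lambda')$, then (7) gives
$$\phi_{\bar\tau}(x)+\phi_{\bar\tau}(x')\ge2L-\tfrac12(\lambda-\lambda')(s'-s)-2\rho(\lambda+\lambda')\ge2(L-3).$$
Apply Lemma 4.2 b) on each set, with $\Lambda=L-3$. For every bounded $h'$,
$$E[1_G(\xi)\,p_\tau(Z_0-h')]\le Qe^{3-L}.$$
By Lemma 4.2 c), for $r_i\ge R+2$,
$$P[D_i\le\tau,\ \xi\in G,\ \|Z_0\|\le R]\le Qe^{3-L}e^{-2(r_i-R-2)^2}.$$
For large $K$, $Qe^{3-L}\le(\ln K)^{\nu_d+\varepsilon}/K$. For large $r_i$, $2(r_i-R-2)^2\ge(2-\varepsilon)r_i^2$. Sum over $r<r_i\le2\sqrt\ell$. The excluded events have total probability at most $\varepsilon/2+o(1)$, and (3) follows. □

**Proof of Corollary 3.1:** Since $d_K\le1$, the upper bound in $(\mathcal B1)$ holds for all $u\ge b_n$.

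a) Take $r=zb_n\sqrt n$. Then $\min_{i\ge1}r_i\le r/z$ and $m\le r^2/(c_0z)^2$. For $z\ge z_0$ and $j\ge0$, the number of $r_i$ in $(2^jr,2^{j+1}r]$ is at most
$$(c_22^{j+1}z)^m\le\exp(4^jr^2/8).$$
The sum in (2) is thus at most $\sum_{j\ge0}\exp(-4^jr^2/8)\le2e^{-r^2/8}$.

b) Let $\mu=\ln M_n$ and $\rho=\mu^{-3/2-\varepsilon}$. For large $n$, $\rho\ge M_n^{-1/m}=b_n\sqrt n$. Hence at least $K=\lceil(c_1\rho)^mM_n\rceil$ candidates have $r_i\le\rho$. Also $K\to\infty$ and $\ln K\le\mu$, so Proposition 3.2 applies.

At most $(c_2j)^mM_n$ candidates have $r_i\le j$, for $j\ge1$. Therefore $\sum_ie^{-\varepsilon r_i^2}\le CM_n$. With $r^2=c\ln\mu$, the bound (3) is at most
$$\varepsilon+C\mu^{\,\nu_d+\varepsilon+m(3/2+\varepsilon)-(2-2\varepsilon)c}.$$
The exponent is negative for all small $\varepsilon$. Let $n\to\infty$ and then $\varepsilon\to0$. □

**Proof of Proposition 3.3:** It suffices to take $d=1$. Replacing $X$ by $(X,\ldots,X)$ preserves continuity of the c.d.fs and all Kolmogorov distances.

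*The family.* Fix $c<c'<c''<3m/4$. For large $n$ put
$$\mu_n=\ln M_n,\qquad\omega_n=\sqrt{c'\ln\mu_n},\qquad\psi_n(u)=\tfrac1{60}\max\{0,\min(u-\mu_n^{-2},\,1,\,\omega_n-u)\}.$$
Let $g_1,\ldots,g_m$ be linearly independent, continuous, piecewise linear functions on $[0,1]$, with dyadic knots, that vanish at 0 and 1. Choose $g_1$ proportional to $\min(y,1-y)$, and scale the functions so that $\sum_j\|g_j'\|\le1/4$. Write $g_\theta=\sum_j\theta_jg_j$.

Let $\mathcal S$ be an infinite set of large integers $k$ for which the intervals $[\mu_k^{-2}k^{-1/2},(\omega_k+2)k^{-1/2}]$ are disjoint. Such a set exists because the right endpoints tend to 0. Define
$$F_\theta(y)=y+g_\theta(y)+\sum_{k\in\mathcal S}k^{-1/2}\psi_k(\sqrt k\|g_\theta\|)\sin(2\pi\lceil\sqrt k\rceil y),\qquad0\le y\le1. \tag{9}$$
At most one term of the sum is nonzero, and its derivative is bounded by $4\pi/60<1/4$. So the densities lie in $[1/2,3/2]$. In supremum norm, the sum is a $1/60$-Lipschitz function of $\|g_\theta\|$. Hence (1) holds. At $\theta=0$ the law is uniform.

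Let $n\to\infty$ in $\mathcal S$, and drop the index $n$. For the last statement of the proposition, use $\mathcal S=\{n\}$ instead. Put $u_i=\sqrt n\|g_{\theta_i^*}\|$. The sum in (9) vanishes when $\sqrt n\|g_\theta\|=\omega$, so $r_i\ge u_i-|u_i-\omega|/60$. It is therefore enough to show that, with probability tending to 1, no minimizer has $u_i<\omega-1$.

*Matching distances.* Apply Lemma 4.1 with $\ell^5\le J<2\ell^5$. Since $\mu\le\ell$, it covers all indices with $u_i\le\omega+2$. Let $\bar h_i(y)=\sqrt n\,g_{\theta_i^*}(\pi y)$, with $g_\theta$ extended by zero. It differs from $\sqrt n\,g_{\theta_i^*}$ by $O(\omega/J)$.

For these indices, terms of (9) with $k\ne n$ contribute at most $\mu^{-2}$ to $h_i$. The function $\bar h_i+Z_i-Z_0$ is constant on cells. Each cell contains a full period of the sine with $k=n$, because $J\le\sqrt n$. Hence, with probability tending to 1, simultaneously for these indices,
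$$\|h_i+\alpha_i-\alpha_0\|=\bar D_i+\psi(u_i)+O(\mu^{-2}),\qquad\bar D_i=\|\bar h_i+Z_i-Z_0\|. \tag{10}$$

For large $J$, $g_{\theta_i^*}$ is linear between consecutive points $j/J$. By the Cameron–Martin formula, the law of $Z+\bar h_i$ has density
$$\exp\Big\{\Gamma_i(Z)-\frac n2\int(g'_{\theta_i^*})^2\Big\}$$
with respect to that of $Z$. Here $\Gamma_i(Z)$ is the sum of the increments of $Z$, weighted by the slopes of $\sqrt n\,g_{\theta_i^*}$. Summation by parts gives $|\Gamma_i(Z)|\le Cu_i\|Z\|$. Thus, when $\|Z_0\|\le\sqrt\omega$ and $0<t\le1$,
$$P[\bar D_i\le t\mid Z_0]=p_t(Z_0)\exp\Big\{-\frac n2\int(g'_{\theta_i^*})^2+O(\omega^{3/2})\Big\}. \tag{11}$$
Note that $\omega^{3/2}=o(\ln\mu)$.

Take $L=\mu-2c''\ln\mu$, so that $Me^{-L}=\mu^{2c''}$. Choose $0<\varepsilon\le1/4$ with $2c''<m(3/2-\varepsilon)$. Condition on a value of $Z_0$ that satisfies Lemma 4.4 a) and $\|Z_0\|\le\sqrt\omega$. Such values have probability tending to 1.

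*A distant candidate matches well.* By the counts in Example 3.1, at least $M/C$ candidates satisfy
$$\sup_{0\le y\le1}\big|\sqrt n\,g_{\theta_i^*}(y)-2(\omega+1)\min(y,1-y)\big|\le1.$$
They have $\omega\le u_i\le\omega+2$, $\psi(u_i)=0$ and $\frac n2\int(g'_{\theta_i^*})^2=2\omega^2+O(\omega)$. By (11), the expected number of them with $\bar D_i\le s$ is at least $\mu^{2c''-2c'-o(1)}$, which tends to infinity. The events are conditionally independent, so one of them occurs with probability tending to 1.

*No nearer candidate does as well.* By (10), a minimizer with $u_i<\omega-1$ must then satisfy
$$\bar D_i\le s-\psi(u_i)+C\mu^{-2}. \tag{12}$$
For $1<u_i<\omega-1$ this is impossible for large $n$, since $\psi(u_i)\ge1/61$ and $s\to0$.

For $u_i\le1$, use (7), (11) and $\lambda\mu^{-2}\to0$. They bound the conditional probability of (12) by $\mu^{o(1)}e^{-L-\lambda u_i/60}$. At most $CMv^m$ candidates have $u_i\le v$ when $v\ge1/\lambda$, because $\lambda M^{-1/m}\to0$. Hence these probabilities sum to at most
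$$\mu^{o(1)}e^{-L}M\lambda^{-m}\le\mu^{2c''-m(3/2-\varepsilon)+o(1)}\to0.$$
Therefore $P[\hat r\ge\omega-2]\to1$. Since $(\omega-2)^2>c\ln\ln M$ for large $n$, the proof is complete. □
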